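# Thresholds for Reconstructing a Random Text from Its Two-Word Association Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a text can be recovered from the association patterns that it matches. The pattern $(\alpha,k,\beta)$ matches a text if some occurrence of $\beta$ starts at most $k$ letters after an occurrence of $\alpha$. Suppose we are told which patterns with $|\alpha|=|\beta|=q$ match a random text of length about $n$ over $s$ letters, and put $\lambda=kn/s^{2q}$. For $(\log n)^{\omega(1)}\le k\le n^{1/10}$, we prove that there are two different sharp thresholds. The text is determined exactly up to $\lambda\sim\frac23\ln k$, and no further. It is still determined within edit distance $n^{2/3}$ up to $\lambda\sim\ln k$. Beyond that point, no estimate is asymptotically better than a blind guess. In particular, words of length $\frac12\log_s(kn/\ln k)+O(1)$ identify the text, whereas single subwords need length about $2\log_s n$.

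## 1 Introduction

Text mining methods often see a document only through the patterns that match it. Arimura, Wataki, Fujino and Arikawa [1] proposed *$k$-proximity two-word association patterns* for this purpose. An example is

$$(\texttt{TTGACA},\ 25,\ \texttt{TATAAT}),$$

which asks for the second word to start at most 25 letters after the first. They motivated these patterns as being more flexible than single subwords, and gave mining algorithms that are especially fast on random texts.

In this paper, we measure what these patterns retain of a random text. The *profile* of a text is the set of matching patterns whose two words have length $q$. It is a table of $M=s^{2q}$ bits, with no counts, positions or exact distances. When does it determine the text? The answer tells us both when these features lose nothing and when publishing them discloses the document.

For single subwords the question is classical. A table of $M$ subwords determines random texts up to length of order $\sqrt M$ (Dyer, Frieze and Suen [4]; Arratia et al. [2]). The obstruction is Ukkonen's transposition at two interleaved repeats [13]. Preparata, Frieze and Upfal [11, 12] reach length of order $M$ with gapped probes, but they rely on specially designed *exact* distances. Khalife, Ponty and Bulteau [7] study the worst-case complexity of recovering a sequence from co-occurrences in a sliding window. To our knowledge, no reconstruction threshold was known for proximity patterns.

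We show that the critical lengths are

$$n\sim\frac23\cdot\frac{M\ln k}{k}\ \text{ for exact recovery},\qquad n\sim\frac{M\ln k}{k}\ \text{ for approximate recovery}.$$

Here is an informal explanation. A typical pattern is absent with probability about $p=e^{-\lambda}$. A wrong word creates about $k$ wrong pairs, so it is noticed if $pk\gg1$. A transposition inside a stretch of length $D$ changes only about $D^2$ pairs, and about $\lambda D^3/k$ such transpositions are available. The shortest has $D\approx k^{1/3}$, and it is noticed if $pk^{2/3}\gg1$.

At both thresholds almost every pattern matches, and the main difficulty is to exclude all other ways of producing the same profile. In Section 3, we show that a plausible window of words must come from one place in the text. This gives approximate recovery. It is analogous to the recovery of independent random cliques from their union (Nikoletseas, Raptopoulos and Spirakis [10]; see also [3, 6]). Our cliques, however, slide along a string of overlapping words, and their union has density tending to 1.

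In Section 4, we classify the remaining local ambiguities and obtain exact recovery. In Section 5, we prove that both thresholds are optimal, using a short transposition as a blocking configuration in the sense of Mossel and Ross [9]. Section 6 concludes. Our results are information-theoretic; we do not give an efficient decoder.

## 2 Preliminaries

### 2.1 Texts and patterns

Fix an alphabet $\Sigma$ of size $s\ge2$. A *word* is an element of $\Sigma^q$. A *text* $X$ has $n+q-1$ letters. Its words, from left to right, are $x_1,\dots,x_n$, and its subwords of length $q-1$ are $v_1,\dots,v_{n+1}$. Thus $X$ is a walk in the de Bruijn graph, where $x_i$ is an edge from $v_i$ to $v_{i+1}$.

Following [1], an *occurrence* of a pair $(\alpha,\beta)$ is a pair $(i,j)$ with $x_i=\alpha$, $x_j=\beta$ and $0\le j-i\le k$. The *profile* $G(X)$ is the set of pairs that occur in $X$. It is defined in the same way for strings of other lengths.

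A set $I$ of positions *carries* the words $x_i$, $i\in I$. A position $i\in I$ is *repeated in $I$* if $v_i=v_j$ for some other $j\in I$. It is a *return in $I$* if this holds for some $j<i$.

### 2.2 Reconstruction problem

The text $X$ is uniformly random, and $k,q$ depend on $n$. "Whp" means with probability tending to 1 as $n\to\infty$. We always take $n$ sufficiently large, and write $\mathrm{ed}$ for edit distance.

**Definition 1.** A text is *determined* if no other text of the same length has the same profile. An *estimator* is any map from profiles to strings.

Throughout, we put

$$Q=s^q,\qquad\lambda=kn/Q^2,\qquad p=e^{-\lambda},\qquad L=\lceil\ln^2n\rceil,\qquad K=L^2k,$$

and assume $L^{12}\le k\le n^{1/10}$ and $2\le q\le3\log_sn$. For larger $q$, the $v_i$ are whp distinct, and $X$ is trivially determined. If $\lambda\le\ln n$, then for every constant $c$,

$$Q^2\ge kn/\ln n\qquad\text{and}\qquad L^ck^2/Q\le n^{-1/3}.\tag{1}$$

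### 2.3 Two standard tools

The Fine–Wilf theorem [5] states that a string with periods $a,b$ and length at least $a+b-\gcd(a,b)$ has period $\gcd(a,b)$.

McDiarmid's inequality [8] concerns a function of $N$ independent variables that changes by at most 1 when one variable changes. Such a function falls at least $t$ below its mean with probability at most $e^{-2t^2/N}$.

## 3 Approximate Reconstruction

In this section we assume $pk\ge L^{11}$. In particular $\lambda\le\ln k$, so (1) holds.

### 3.1 Repeats, overlaps and heavy blocks

**Lemma 1.** *Whp:* **(P1)** *for any two intervals $I,J$ of at most $K$ positions each, at most $L$ positions are repeated in $I\cup J$.*

*Proof.* It suffices to consider intervals of exactly $K$ positions. If (P1) fails, there are more than $L/2\ge10q$ returns in $I\cup J$, and hence ten returns at mutual distance at least $q$. Specify these and an earlier partner for each. Exposing the letters from left to right shows that the ten equalities have probability $(s/Q)^{10}$. The union bound is $(n+1)^2(4K^2s/Q)^{10}=o(1)$. □

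By (P1), an interval of $m\le K$ positions carries at least $m-L$ distinct words. Two disjoint such intervals carry at most $L$ common words.

Let $h=\lfloor\log_s(k/L)\rfloor$. A pair $(\alpha,\beta)$ is *sticky* if some suffix of $\alpha$ of length at least $h$ is a prefix of $\beta$. A *test* is a set of at most $k$ position pairs that is either a product of two intervals or a diagonal $\{(i+t,j+t):0\le t<m\}$.

**Lemma 2.** *Whp:* **(P2)** *every test has at most $L^4$ elements $(i,j)$ such that $j-i\notin[0..q]$ and $(x_i,x_j)$ is sticky.*

*Proof.* Let $N$ count these elements in a fixed test. Expand $\mathbb E N^L$ as a sum over sequences of $L$ elements with $j-i\notin[0..q]$, and expose their words in order. At any step, at most $(4Lq)^2$ elements have both words overlapping letters already exposed.

For any other element, an overlap of length $t$ is an equality between two different letter intervals, one of which is entirely unexposed. This has conditional probability $s^{-t}$. So the element is sticky with conditional probability at most $2s^{-h}\le2sL/k$. Hence

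$$\mathbb EN^L\le\bigl(2sL+(4Lq)^2\bigr)^L\le(L^4/e)^L.$$

Thus $\Pr(N>L^4)\le e^{-L}$, and there are $O(n^4)$ tests. □

Cut $[1..n]$ into *cells* of $k$ consecutive positions, the last possibly shorter. A *block* is the union of two consecutive cells. A pair *occurs in a cell* if it has an occurrence $(i,j)$ with $i$ in that cell. For a given cell, all such occurrences lie in one block. A block is *heavy* for a set $B$ of words if it carries at least $L$ words of $B$.

**Lemma 3.** *Whp:* **(P3)** *for every set $B$ of $b\le k+1$ words, the numbers of words of $B$ carried by the heavy blocks sum to at most $Lb$.*

*Proof.* Suppose the sum exceeds $Lb$. Keep the best residue class of blocks modulo 3, and in each of its heavy blocks the best residue class of positions modulo $q$. We obtain $r\ge Lb/(3q)\ge12b$ nonoverlapping occurrences of words of $B$, lying in at most $rq/L$ blocks.

For fixed $B$ and $r$, this has probability at most

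$$n^{rq/L}\binom{2kr}{r}(b/Q)^r\le\bigl(O(k^2)/Q\bigr)^r\le n^{-r/3}.$$

There are at most $Q^b\le n^{3b}$ sets $B$. The sum over $b\ge1$ and $r\ge12b$ is $o(1)$. □

### 3.2 Covering a prescribed set of pairs

**Lemma 4.** *Fix arbitrarily the letters in an interval of at most $2K$ letters, and let the others be random. Let $F$ be a fixed set of nonsticky pairs with $p|F|\ge L^6$. The probability that $F\subseteq G(X)$ and at most $L^3$ pairs of $F$ occur in each cell is at most $\exp(-p|F|/L^6)$.*

*Proof.* The occurrences in a cell depend only on the $3k$ letters starting at its first position. Divide the cells as evenly as possible into $L$ consecutive rounds. Discard the last two cells of each round, and every cell whose $3k$ letters meet the fixed interval. At most $3L^2$ cells are discarded, and each round keeps at most $n/(kL)$ cells.

The expected number of occurrences of a nonsticky pair in a kept cell is at most

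$$kQ^{-2}\Bigl(k+\sum_{t<h}s^t\Bigr)\le k^2Q^{-2}(1+1/L).$$

Here the sum accounts for overlapping occurrences.

Let $F_r$ consist of the pairs of $F$ that occur in no kept cell of the first $r$ rounds. Condition on the rounds before $r$, and put $f=|F_{r-1}|$. For a kept cell $c$ of round $r$, let $\xi_c$ be the number of pairs of $F_{r-1}$ occurring in it, truncated at $L^3$. The $\xi_c$ within each residue class modulo 3 are independent.

Take $\theta=1/(3L^4)$. Hölder's inequality, together with $e^z\le1+(1+1/L)z$ for $0\le z\le1/L$, gives

$$\mathbb Ee^{\theta\sum\xi_c}\le\prod_c\bigl(\mathbb Ee^{3\theta\xi_c}\bigr)^{1/3}\le e^{\theta f\lambda(1+1/L)^2/L}\le e^{\theta f(\lambda+1/2)/L}.$$

Call the round *bad* if $f\ge p|F|/3$ and $\sum\xi_c>f(\lambda+1)/L$. By Markov's inequality, some round is bad with probability at most

$$L\exp\bigl(-p|F|/(18L^5)\bigr)\le\exp(-p|F|/L^6).$$

Suppose that the event of the lemma holds and no round is bad. Truncation then has no effect. Induction on $r$, using $\lambda\le\frac1{10}\ln n$, gives

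$$|F_r|\ge|F|\bigl(1-(\lambda+1)/L\bigr)^r\ge p|F|/3\qquad(r\le L).$$

But the discarded cells account for at most $3L^5<p|F|/3$ pairs. This contradicts $F\subseteq G(X)$. □

### 3.3 Locating the windows of another text

A *window* is a string with $k+1$ words. It is *regular* if both of the following hold:

- At most $L$ of its positions are repeated in it.
- For each position $t$, at most $3L^4$ positions $t'$ form a sticky pair with $t$, the two words being taken in text order.

Every window of a text satisfying (P1) and (P2) is regular. A *home* of a window is an interval of at most $4k$ positions of $X$ that carries all its words.

**Lemma 5.** *Whp:* **(P4)** *every regular window $Z$ with $G(Z)\subseteq G(X)$ has a home.*

*Proof.* Suppose $X$ satisfies (P1)–(P3) and $Z$ is a counterexample. Let $U$ be the set of words of $Z$, so $|U|\ge k+1-L$.

*Case 1: every block carries fewer than $k/L^2$ words of $U$.* Put $A=B=U$ and $I=\emptyset$.

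*Case 2: some block $W$ carries at least $k/L^2$ words of $U$.* Let $A$ be the set of these words, and let $I$ be the union of the blocks meeting $W$. Let $B$ be the set of words of $U$ not carried by $I$. It is nonempty because $|I|\le4k$. A block carrying a word of $B$ is disjoint from $W$, so it carries at most $L$ words of $A$.

Put $b=|B|$. In both cases $|A|\ge k/L^2$, and a block carrying a word of $B$ carries at most $2|A|/L^2$ words of $A$.

Let $F$ consist of the nonsticky pairs in $G(Z)\cap\bigl((A\times B)\cup(B\times A)\bigr)$ whose two words are not carried by a common block that is heavy for $B$. Any two words of $U$ occur as a pair of $Z$ in at least one order. So (P3) and regularity give

$$|F|\ge\tfrac12\bigl(|A|b-Lb\cdot2|A|/L^2-3L^4b\bigr)\ge bk/(3L^2).$$

A block containing an occurrence of a pair of $F$ carries a word of $B$ and is not heavy. It therefore carries at most $L$ words from each of $A$ and $B$. Hence at most $2L^2$ pairs of $F$ occur in each cell.

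Now fix the case, the number $b$, the block $W$ if there is one, and the letters of the words at $I$. We count the possible sets $F$.

First, $Z$ is described by $O(b+L)$ integers of size $n^{O(1)}$. In Case 1, list its words. In Case 2, at most $b+L$ positions of $Z$ hold a word of $B$; list these positions and words. Map every other position of $Z$ to a position of $I$ with the same word. If successive positions are not mapped to successive positions, the second image is repeated in $I$ extended by one position. By (P1) and regularity, this happens at most $2L$ times. So the rest of $Z$ consists of $O(b+L)$ copies of subintervals of $I$.

Second, there are at most $b$ heavy blocks. The lists of words of $A\cup B$ that they carry have total length at most $2Lb$. These lists and $Z$ determine $F$.

Thus there are at most $n^{O(Lb)}\le e^{L^2b}$ candidates for $F$. By Lemma 4, each contributes probability at most $e^{-bL^3/3}$. The sum over $b\ge1$ and $W$ is $o(1)$. □

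**Lemma 6.** *Let $X,Y$ satisfy (P1)–(P4) and $G(X)=G(Y)$, and let $y_t$ denote the words of $Y$. There is a map $\phi:[1..n]\to[1..n]$ such that:*

1. *$y_t=x_{\phi(t)}$ for all $t$;*
2. *$|\phi(t+1)-\phi(t)-1|\le8k$ for all $t<n$;*
3. *for every $i$, some $t$ has $y_t=x_i$ and $|\phi(t)-i|\le100k$.*

*Proof.* Choose $\phi(t)$, subject to item 1, in a home of the window of $Y$ starting at $\min(t,n-k)$. If $|t-t'|\le k/2$, the two windows share more than $L$ words. Their homes therefore intersect, and $|\phi(t)-\phi(t')|<8k$. This proves item 2.

Take a window of $X$ containing position $i$, and let $J$ be its home in $Y$. By the preceding bound, $\phi(J)$ lies in an interval of diameter at most $72k$. This interval carries all words of the window, so it meets the window by (P1). Item 3 follows. □

Call $i\in[1..n+1]$ *marked* if $v_i=v_j$ for some $j$ with $0<|i-j|\le100k$. Split the marked positions at gaps greater than $100k$, and call the interval spanned by each group a *zone*. By (P1), a zone has at most $L$ marked positions, and so has diameter at most $100kL$.

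A step with $\phi(t+1)\ne\phi(t)+1$ is a *jump*. At a jump, $v_{\phi(t)+1}=v_{\phi(t+1)}$, so these two positions are marked and lie in one zone. Consequently $\phi$ passes through the zones in order and advances by single steps between them.

**Theorem 1.** *If $pk\ge L^{11}$, there is an estimator $\Phi$ with $\mathrm{ed}(X,\Phi(G(X)))\le n^{2/3}$ whp.*

*Proof.* Let $\Phi$ return any text $Y$ that has the given profile and satisfies (P1)–(P4), if one exists. Whp $X$ itself qualifies. The expected number of marked positions is $O(kn/Q)\le n^{0.55+o(1)}$, so whp $X$ has at most $n^{0.56}$ zones.

By (P1) for $Y$, the map $\phi$ spends fewer than $K$ steps in each zone. Thus $Y$ is within edit distance $Kn^{0.56}$ of a subword $X^*$ of $X$. Since $|X|=|Y|$, we also have $\mathrm{ed}(X,X^*)=|Y|-|X^*|\le Kn^{0.56}$. Finally, $2Kn^{0.56}\le n^{2/3}$. □

## 4 Exact Reconstruction

In this section we assume $p^{3/2}k\ge L^C$ for a sufficiently large absolute constant $C$. The results of Section 3 apply. Put $T=\lceil L^{10}/p\rceil$, so that $L^{10}\le T\le k^{2/3}$.

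### 4.1 Detecting new pairs

Given an interval $I$, call $(i,j)\in I\times I$ *remote* if no occurrence of $(x_i,x_j)$ has a position in $I$.

**Lemma 7.** *Whp:* **(P5)** *if $|I|\le K$ and a test $P\subseteq I\times I$ has $(x_i,x_j)\in G(X)$ for all $(i,j)\in P$, then fewer than $T$ elements of $P$ are remote.*

*Proof.* Fix $I$, $P$ and the letters of the words within distance $k$ of $I$. This determines the remote elements. Suppose there are at least $T$, and let $F$ be the set of nonsticky pairs that they give.

Under (P1) and (P2), $|F|\ge(T-L^4)/L^2\ge L^7/p$. An occurrence of a pair of $F$ in a block $W$ has both positions repeated in $I\cup W$. So at most $L^2$ pairs of $F$ occur in each cell. Lemma 4 bounds the probability by $e^{-L}$, and there are $O(n^6)$ choices of $I,P$. □

Let $I^+$ be $I$ extended by $k$ on each side. We will use the following observation:

$(*)$ If $i,j\in I$ are not repeated in $I^+$ and $j-i\notin[0..k]$, then $(i,j)$ is remote.

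### 4.2 The cost of nearby repeats

A *piece* is an interval $[a..b]$ with $0\le b-a\le2L^2$, identified with the walk $v_a,\dots,v_b$. A *family* is a sequence of pieces $[a_j..b_j]$ with *gaps* $g_j=a_{j+1}-b_j>2L$. Its pieces use disjoint letters, and so are independent.

The *graph* of a family is the union of its walks. A weakly connected component is *ambiguous* if it contains two different walks with the same first and last vertices; length zero is allowed. The *cost* of a component with $m$ pieces is $m$ if it is ambiguous, and $m-1$ otherwise. The cost of the family is the sum over its components.

**Lemma 8.** *A fixed family of at most six pieces has cost at least $r$ with probability at most $L^{O(1)}Q^{-r}$.*

*Proof.* By independence and a sum over partitions, it suffices to treat one component with $m$ pieces. A new piece meets those already exposed with probability at most $L^{O(1)}/Q$. So $m$ pieces are connected with probability at most $L^{O(1)}Q^{1-m}$.

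Suppose the component is also ambiguous. Choose prefixes of some $m'$ of its pieces, of least total length $\ell$, whose union is connected and ambiguous. Their *shape* is the specification of their lengths and of which of their vertices coincide.

After one prefix is shortened by an edge, no component is ambiguous. Each prefix is then a simple path, and any two meet in at most one common subpath. The shape is therefore described by $O(1)$ integers of size $O(L^2)$. So there are $L^{O(1)}$ shapes.

We claim that each shape has at most $s^\ell$ realizations. It contains either a directed cycle or two internally disjoint paths with common ends. Regard these as two different walks with common ends and lengths $a\ge b$, taking $b=0$ for a cycle. They spell different strings of lengths $q-1+a$ and $q-1+b$, with a common prefix $u$ and a common suffix, both of length $q-1$. There are at most $s^{a+b}$ such pairs of strings:

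- If $a\ge q-1$, choose the second string and the $a-(q-1)$ middle letters of the first.
- If $a<q-1$, each string is covered by the common prefix and suffix, so $a>b$. Also $u[t+a]=u[t+b]$ for $1\le t\le q-1-a$. Hence $u$ is determined by its first $a$ letters, and $b$ further letters determine both strings.

Add the other edges in an order that preserves connectivity. Each has at most $s$ choices, which proves the claim.

The prefixes have $s^{m'(q-1)+\ell}$ equally likely values, so they contribute probability at most $L^{O(1)}Q^{-m'}$. Attaching each of the other $m-m'$ pieces contributes a further factor $L^{O(1)}/Q$. □

**Lemma 9.** *Whp:* **(P6)** *each piece is the only walk in its own graph with its length and its endpoints.*

*Proof.* A piece without returns is a simple path. Otherwise, let $j,j'$ be its first and last returns, with earlier partners $i,i'$ in the piece. Put $a=j-i$, $b=j'-i'$ and $d=\gcd(a,b)$. The letter intervals $[i..j+q-2]$ and $[i'..j'+q-2]$ have periods $a$ and $b$. Let $c$ be the size of their intersection.

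If $c\ge a+b-d$, the Fine–Wilf theorem gives period $d$ on their intersection, and hence on their union. Thus $v_t=v_{t-a}$ for $j\le t\le j'$. The graph is then one directed cycle with a path leading in and a path leading out. A walk between its ends is determined by its length.

Now fix indices with $c<a+b-d$. Form a bipartite graph on the residues modulo $a$ and modulo $b$, with one edge for each position of the intersection. This is a forest, because by Fine–Wilf, $a+b-d$ consecutive positions would leave at most $d$ components on these $a+b$ vertices.

So the two periods leave $a+b-c$ free letters in a union of $a+b+2(q-1)-c$ letters. They hold with probability $(s/Q)^2$. The union bound is $nL^{O(1)}Q^{-2}=\lambda L^{O(1)}/k=o(1)$. □

A family of at most four pieces is *compact* if each gap, and the product of any two of its gaps, is at most $4T$. The count of compact families is the source of the constant $2/3$.

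**Lemma 10.** *Whp:*

- **(P7)** *no compact family has cost at least 2;*
- **(P8)** *no family of at most six pieces within $K$ consecutive positions has cost at least 3;*
- **(P9)** *no position within $100k$ of either end of the text is marked.*

*Proof.* The number of triples $g\ge g'\ge g''\ge1$ with $gg'\le4T$ is at most

$$\sum_{g'\le2\sqrt T}g'\cdot\frac{4T}{g'}=O(T^{3/2}).$$

The same bound covers fewer gaps. By Lemma 8, (P7) fails with probability at most

$$nL^{O(1)}T^{3/2}Q^{-2}\le\frac{\lambda L^{O(1)}}{p^{3/2}k}=o(1).$$

By (1), (P8) fails with probability at most $nL^{O(1)}k^5Q^{-3}\le L^{O(1)}k^{7/2}n^{-1/2}=o(1)$. Finally, (P9) fails with probability $O(k^2/Q)=o(1)$. □

### 4.3 Excluding local rearrangements

**Lemma 11.** *If $X,Y$ satisfy (P1)–(P9) and $G(X)=G(Y)$, then $X=Y$.*

*Proof.* Take $\phi$ from Lemma 6. By item 3, it visits every unmarked position of $[1..n]$. By (P9), it follows that $\phi(1)=1$ and $\phi(n)=n$. It remains to show that $Y$ traverses each zone as $X$ does.

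*Structure of a zone.* Split the marked positions of the zone at gaps greater than $2L$. The groups span a family $S_j=[a_j..b_j]$, $1\le j\le m$, with graph $H$.

A component with only one piece contains a repeated vertex, and so is ambiguous. Hence every component has cost at least half its number of pieces. By (P8), no component has four or more pieces, since it would contain a connected subfamily of four. If the total cost were at least 3, a minimal set of components of total cost at least 3 would have at most six pieces. This again contradicts (P8). So the cost is at most 2, and $m\le4$.

Define the *arcs* $A_j=[b_j..a_{j+1}-1]$ for $1\le j<m$. Let $A_0$ be the $2k$ positions before $a_1$, and $A_m$ the $2k$ positions starting at $b_m$. Only the first position of an arc can be marked. Therefore $\phi$ visits every arc, and each visit traverses it without a jump. By (P1) for $Y$, no arc is traversed twice.

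Between arcs, $Y$ follows walks in $H$. These have length at most $9L^2$, again by (P1). Below, we apply (P5) and $(*)$ with $I$ equal to the zone extended by $2k$ on each side.

*Step 1: the arcs keep their order.* Suppose not. Then $m\ge3$ and the cost is 2.

If $m=3$, the two inner arcs are exchanged. If $m=4$, there are two components of two pieces each. Contract them to vertices $u,w$. The pieces then read $uuww$, $uwwu$ or $uwuw$. Only the last case permits another order of the inner arcs, namely $A_3A_2A_1$. So in either case the inner arcs appear in reverse order.

For consecutive inner arcs, take the last $\min(g_{j+1},\lfloor k/3\rfloor)$ positions of $A_{j+1}$ and the first $\min(g_j,\lfloor k/3\rfloor)$ positions of $A_j$. Their product is a rectangle all of whose word pairs lie in $G(Y)=G(X)$.

If its area were at least $4T$, it would contain a test with both sides at least $2L$ and area between $4T$ and $8T$. By (P1) and $(*)$, at least a quarter of this test would be remote, contrary to (P5). Since $T=o(k)$, we conclude that $g_jg_{j+1}<4T$.

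When $m=4$, all three inner arcs now lie in one window of $Y$. The same argument applied to $A_3\times A_1$ gives $g_1g_3<4T$. The family is thus compact, contrary to (P7).

*Step 2: the pieces keep their lengths.* We now know that $Y$ reads $A_0S_1'A_1\cdots S_m'A_m$, where $S_j'$ is a walk in $H$ with the endpoints of $S_j$. Suppose $S_j'\ne S_j$. Then $S_j$ lies in an ambiguous component. Since the cost is at most 2, one of the following holds:

- (a) $S_j$ is the only piece lying in an ambiguous component, so all other pieces are unchanged.
- (b) $m=2$ and the cost is 2, so $g_1>4T$ by (P7).

In either case, $S_j$ has at least $k$ unchanged words on one side and $4T$ on the other. The two orientations are symmetric, so assume that the $k$ words precede it. In case (b) this means that we treat $j=1$.

Suppose $S_j'$ is shorter than $S_j$ by $\delta>0$. Then the pairs

$$(x_{i-k-\delta},\,x_i),\qquad b_j\le i<b_j+2T,$$

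occur in $Y$ at distance $k$. They come from a diagonal test in $X$. By $(*)$ it has at least $2T-2L\ge T$ remote elements, contrary to (P5). If $S_j'$ is longer, apply the same argument to $Y$. So the lengths agree.

*Step 3: the pieces are unchanged.* By (P6), $S_j'$ must now use an edge $\beta$ that is not an edge of $S_j$. We are therefore in case (b), with $j=1$ and $\beta=x_l$ for some $a_2\le l<b_2$. Since $\phi$ jumps between the two pieces, $g_1\le8k$.

The occurrence of $\beta$ in $S_1'$ shows that

$$(x_i,x_l)\in G(Y)=G(X)\qquad\text{for }b_1-k\le i<b_1-k+2T.$$

Take such an $i$ that is not repeated in $I^+$. If $(i,l)$ is not remote, then $x_{l'}=\beta$ for some $l'\in[i..i+k]$. As $0<l-l'\le100k$, both $l'$ and $l'+1$ are marked. They lie in $[b_1-k..b_1+2T]$, where all marked positions belong to $S_1$. This would make $\beta$ an edge of $S_1$.

So at least $2T-L$ elements of this test are remote, contrary to (P5). Hence no piece is changed. □

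**Theorem 2.** *There is an absolute constant $C$ such that, if $p^{3/2}k\ge L^C$, then $X$ is whp determined.*

*Proof.* Call a text good if it satisfies (P1)–(P9). All but an $o(1)$ fraction of texts are good, and by Lemma 11 good texts have distinct profiles. Each remaining text shares its profile with at most one good text. So the number of undetermined texts is at most twice the number that are not good. □

## 5 Optimality of the Thresholds

Call a word *aperiodic* if it has no period at most $q/2$. All but a fraction $2Q^{-1/2}$ of the words are aperiodic.

**Lemma 12.** *Suppose $Q^2\ge n/\ln n$. A given pair of aperiodic words is absent from a random string of length $n'\ge n/2$ with probability at most $\exp\bigl(-(1-O(1/L))\,kn'/Q^2\bigr)$.*

*Proof.* Take $\lfloor n'/(Lk)\rfloor$ disjoint segments of $Lk$ letters. Each has $(1-O(1/L))Lk^2$ position pairs with $q\le j-i\le k$. Each such position pair is an occurrence with probability $Q^{-2}$.

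Two different ones are both occurrences with probability at most $Q^{-5/2}$. Indeed, they require two copies of one word, more than $q/2$ apart, and a copy of the other word disjoint from both.

Since $Lk^2Q^{-1/2}\le1/L$, Bonferroni's inequality shows that a segment contains the pair with probability at least $(1-O(1/L))Lk^2Q^{-2}$. The segments are independent. □

**Theorem 3.** *If $pk\le1/L$, then $G(X)$ lies whp in a fixed set of $e^{o(n)}$ profiles. Consequently every estimator $\Phi$ satisfies, whp,*

$$\mathrm{ed}(X,\Phi(G(X)))\ \ge\ \min_Z\mathbb E\,\mathrm{ed}(X,Z)-o(n)\ =\ \Omega(n).$$

*Proof.* If $Q^2<n/\ln n$, there are only $2^{Q^2}=e^{o(n)}$ profiles. Otherwise, Lemma 12 bounds the expected number of absent pairs by

$$Q^2\cdot O\bigl(1/(kL)+Q^{-1/2}\bigr)=O(n/L).$$

So whp at most $nL^{-3/4}$ pairs are absent. The number of such profiles is at most $(Q^2+1)^{nL^{-3/4}}=e^{o(n)}$.

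Apply McDiarmid's inequality to $\mathrm{ed}(X,Z)$ for each of the $e^{o(n)}$ corresponding values $Z$ of $\Phi$. A union bound gives the inequality. The minimum is $\Omega(n)$, because only $e^{O(\varepsilon\ln(1/\varepsilon))n}$ texts lie within distance $\varepsilon n$ of any string. □

**Theorem 4.** *If $p^{3/2}k\le L^{-4}$, then whp $X$ is not determined.*

*Proof.* By Theorem 3 we may assume $pk>1/L$. Then (1) holds, $q=\Theta(\ln n)$ and $\lambda\to\infty$. Put $D=\lceil k^{1/3}L\rceil$. Call the first $\lfloor n/L\rfloor$ letters the *head*, and the remaining letters the *tail*. Cut the head into segments of $5k$ letters.

A *candidate* is a quadruple $i_1<i_2<i_3<i_4$ of multiples of $2q$ in the middle fifth of a segment, with $i_4-i_1\le D$. Each segment has $N=\Theta(kD^3/q^4)$ candidates. A candidate *succeeds* if

$$v_{i_1}=v_{i_3},\qquad v_{i_2}=v_{i_4},\qquad x_{i_1}\ne x_{i_3},$$

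and every word of its segment is aperiodic.

The two equalities have probability $(s/Q)^2$. Given these, the inequality has probability $1-1/s$. Each individual word remains uniform, since it overlaps at most one of the four constrained subwords. As $kQ^{-1/2}=o(1)$, a candidate succeeds with probability $\Theta(Q^{-2})$.

Two different candidates impose at least three independent equalities, so both succeed with probability $O(Q^{-3})$. Since $N=o(Q)$, a segment has a successful candidate with probability $\Omega(N/Q^2)$. The segments are independent, and the expected number with a success is

$$\Omega\Bigl(\frac n{Lk}\cdot\frac{kD^3}{q^4Q^2}\Bigr)=\Omega(\lambda)\to\infty.$$

So whp some candidate succeeds. Choose the first one.

Exchange the subwalks $x_{i_1}\cdots x_{i_2-1}$ and $x_{i_3}\cdots x_{i_4-1}$, as in [13]. This gives a text $X'\ne X$ with the same length and the same tail.

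The exchange permutes word positions only within $J=[i_1..i_4-1]$. If it changes the truth of $0\le j-i\le k$ for two positions, then one lies in $J$ and the other within $O(D)$ of $J$ or of $J\pm k$. So there are $O(D^2)$ affected word pairs. Their words are aperiodic and are determined by the head.

By Lemma 12, all these pairs occur in the tail, except with probability $O(pD^2)=O(L^{-2/3})$. When they do, $G(X')=G(X)$. □

Together, Theorems 1–4 locate the two transitions at $\lambda=\frac23\ln k+O(\ln\ln n)$ and $\lambda=\ln k+O(\ln\ln n)$. In particular, we obtain the following.

**Corollary 1.** *Let $(\log n)^{\omega(1)}\le k\le n^{1/10}$, and suppose $kn/(s^{2q}\ln k)\to c$. Then whp:*

1. *if $c<2/3$, the profile determines $X$;*
2. *if $2/3<c<1$, it does not determine $X$, but yields an estimate within edit distance $n^{2/3}$;*
3. *if $c>1$, any given estimator errs by edit distance $\Omega(n)$.*

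## 6 Conclusion

We determined when the two-word association patterns of a random text identify it, exactly and approximately. For $k=n^{o(1)}$ in our range, the words need be only about a quarter as long as single subwords. Between the two thresholds, the global arrangement of the text survives while short transpositions become invisible.

The upper bound $k\le n^{1/10}$ keeps the number of nearby repeats small, and we have not tried to optimize it. The behaviour for larger $k$, and for $k$ of order $\log n$, remains open. It is also open whether a polynomial-time algorithm can reach either threshold.
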